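# Time domain decomposition of steepest descent for unregularized heat control: faster states, divergent controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riahi's enhanced steepest descent, which computes one optimal step-length per time window, when the Tikhonov parameter is zero. The system is the heat equation with a control distributed over the whole domain, and the time partition is arbitrary. The final states converge for every target. With $N$ equal windows and a reachable target, the cost after $k$ iterations is $O(1/(Nk))$. The controls behave differently. With one window they converge for every reachable target, that is, on $H^1_0$. With two or more windows they converge if and only if the initial residual lies in the Besov space $B^1_{2,1}$. Otherwise their norms tend to infinity, at a rate that we determine. In particular, the controls diverge for a generic reachable target.

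## 1. Introduction

Steepest descent for a linear least-squares problem converges even when the operator has nonclosed range. If a solution exists, the iterates tend to the solution nearest to the starting point [9, 11]. A common way to accelerate gradient methods on positive definite systems is to split the gradient and optimize over all its pieces at once [3, 8]. In parabolic control it is natural to split in time; see [4, 10] for other uses of time decomposition.

Riahi [14] cuts the gradient of a heat control problem into $N$ time windows and computes the best vector of $N$ step-lengths. His convergence theorem needs a Tikhonov parameter $\alpha>0$, and its rate degenerates as $\alpha\to0$. Yet the method is aimed at this limit, and many of his tests use $\alpha=10^{-8}$. In one of them, passing from 1 to 16 windows halves the final error but raises the control energy from $0.34$ to $2660.87$. This suggests the question studied here: *when $\alpha=0$ and the target is reachable, does the method still converge?*

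We answer it for controls acting on the whole spatial domain. This is the most favourable case, since every target in $H^1_0$ is then reachable.

- The final states always converge. For equal windows, the bound on the number of iterations improves by the factor $N$ (Theorem 4.2).
- The step-lengths alternate in sign from window to window (Proposition 3.1). If the residual has infinitely many modes, they converge along the even and the odd iterations (Theorem 4.5).
- Let $\beta_m$ be the $H^1$ norm of the $m$-th dyadic frequency block of the initial residual. The target is reachable exactly when $\sum\beta_m^2<\infty$. For every partition with $N\ge2$, the controls converge exactly when $\sum\beta_m<\infty$ (Theorem 4.6).

The gap between the two conditions comes from a drift. While the method removes a high-frequency block, it keeps a few low modes in a zigzag. With one window, the resulting control increments cancel. With several windows they accumulate, and each block adds a displacement of size $\beta_m$ with the same signs.

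The closest asymptotic results concern restarted Krylov methods: Akaike [1], Forsythe [7], Zhuk [15], and the resolution of Forsythe's conjecture by Colbrook, Stepaniants and Townsend [5]. We borrow their two-step identities, and Nemirovskii's device of removing an extreme zero of a residual polynomial (see [6, Ch. 7]). Their theorems do not apply here, because our residual functions are not polynomials in one operator. The main new step is a bound on the step-lengths (Proposition 4.4). Block coordinate descent for ill-posed problems is analysed in [13]. Nonconvergence of exact line search is known for specially constructed nonquadratic convex functions [2]. We know of no earlier convergence analysis of the method of [14] at $\alpha=0$.

Section 2 presents the iteration in a general setting, and Section 3 applies it to the heat equation. Section 4 contains the convergence analysis. Section 5 treats explicit test problems, and Section 6 concludes. The Appendix recalls the rule of signs.

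Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain and $A=-\sigma\Delta$, $\sigma>0$, carries Dirichlet conditions. Its distinct eigenvalues are $0<\lambda_1<\lambda_2<\cdots$. Norms of states are taken in $L^2(\Omega)$, and norms of controls in $L^2(0,T;L^2(\Omega))$. A sum without an index runs over the eigenvalues $\lambda$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## 2. Enhanced steepest descent without regularization

Let $L$ be a bounded operator between real Hilbert spaces, and let $J(v)=\frac12\|Lv-\bar y\|^2$. Let $\pi_1,\dots,\pi_N$ be orthogonal projections whose sum is the identity. Put $G_n=L\pi_nL^*$.

> **Algorithm 1.** Given $v^0$, repeat while $r_k:=Lv^k-\bar y\neq0$:
> 1. Assemble $(D_k)_n=\langle G_nr_k,r_k\rangle$ and $(H_k)_{mn}=\langle G_mr_k,G_nr_k\rangle$.
> 2. Solve $H_k\Theta^k=D_k$ for $\Theta^k=(\theta^k_1,\dots,\theta^k_N)$.
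> 3. Set $v^{k+1}=v^k-\sum_n\theta_n^k\,\pi_nL^*r_k$.

This is Algorithm 3 of [14] with $\alpha=0$. We have reversed the sign of $\Theta^k$, so that a descent step is positive. Step 2 is the system of normal equations for minimizing $J(v^{k+1})$. It is therefore solvable, and

$$r_{k+1}=r_k-\sum_n\theta^k_nG_nr_k,\qquad \langle G_nr_k,r_{k+1}\rangle=0\quad(1\le n\le N).\tag{2.1}$$

We write

$$E_k=\|r_k\|^2,\qquad \delta_k=E_k-E_{k+1},\qquad R_k=E_{k+1}/E_k .$$

The following identities are the block form of those in [1, 7].

**Proposition 2.1.** *As long as the iteration continues,*

$$\langle r_k,r_{k+1}\rangle=\langle r_k,r_{k+2}\rangle=E_{k+1}.\tag{2.2}$$

*Consequently*

$$\begin{gathered}\|r_k-r_{k+1}\|^2=\langle r_k,r_k-r_{k+2}\rangle=\delta_k,\qquad \|r_k-r_{k+2}\|^2=\delta_k-\delta_{k+1},\\ \|r_{k+2}-R_kr_k\|^2=E_{k+1}(R_{k+1}-R_k).\end{gathered}\tag{2.3}$$

*In particular, $\delta_k$ is nonincreasing and $R_k$ is nondecreasing.*

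*Proof.* By (2.1), $r_k-r_{k+1}\perp r_{k+1}$. Since $G_n$ is self-adjoint, (2.1) also gives $r_k\perp G_nr_{k+1}$, hence $r_k\perp r_{k+1}-r_{k+2}$. This proves (2.2). Expanding the squares gives (2.3). ∎

## 3. Application to the heat control problem

### 3.1. Distributed control problem

Let $y_0,y^{target}\in L^2(\Omega)$. We minimize

$$J(v)=\tfrac12\|y(T)-y^{target}\|^2,\qquad \partial_ty+Ay=v,\quad y(0)=y_0 .$$

Thus $Lv=\int_0^Te^{-(T-t)A}v(t)\,dt$ and $(L^*r)(t)=e^{-(T-t)A}r$. The eigenvalues of $LL^*$ are $(1-e^{-2T\lambda})/(2\lambda)\asymp1/\lambda$. Hence the range of $L$ is $D(A^{1/2})=H^1_0(\Omega)$, and the target is reachable if and only if $r_0\in H^1_0(\Omega)$.

### 3.2. Time-domain decomposition

Fix $0=t_0<t_1<\dots<t_N=T$. We number the windows backwards, $I_n=(T-t_n,T-t_{n-1})$, and let $\pi_n$ be multiplication by the indicator of $I_n$. Then

$$G_n=g_n(A),\quad g_n(\lambda)=\int_{t_{n-1}}^{t_n}e^{-2\lambda t}dt,\qquad r_{k+1}=p_k(A)r_k,\quad p_k=1-\sum_n\theta_n^kg_n .$$

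In each eigenspace, $r_k$ remains a multiple of the projection of $r_0$. We therefore regard $r_k$ as a real function of the eigenvalue, with $r_0(\lambda)\ge0$. An eigenvalue is *active* in $r_k$ if $r_k(\lambda)\neq0$.

Let $\mathcal G_m=\operatorname{span}(g_1,\dots,g_m)$. The orthogonality in (2.1) reads

$$\sum\phi\,p_kr_k^2=0\qquad(\phi\in\mathcal G_N).\tag{3.1}$$

By the rule of signs (Theorem A.1), a nonzero element of $\mathcal G_m$ has at most $m-1$ real zeros, and an element of $1-\mathcal G_m$ has at most $m$. So $\mathcal G_m$ interpolates uniquely at any $m$ points. Moreover, any $m-1$ points are the zeros, all simple, of some $\sum_{n\le m}c_ng_n$, and then every $c_n$ is nonzero.

If at most $N$ eigenvalues are active in $r_0$, interpolation gives $r_1=0$ and the algorithm stops. We exclude this trivial case from now on.

**Proposition 3.1.** *For every $k$, more than $N$ eigenvalues are active in $r_k$, and $H_k$ is invertible. The function $p_k$ has exactly $N$ real zeros. They are simple and lie between active eigenvalues, and the largest one, $\Lambda_k$, exceeds $\lambda_N$. Furthermore,*

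$$(-1)^{n-1}\theta^k_n>0\qquad(1\le n\le N).$$

*Proof.* Suppose that more than $N$ eigenvalues are active in $r_k$. The zero counts show that $H_k$ is positive definite and that $r_{k+1}\ne0$.

Consider the values of $p_k$ at the eigenvalues active in $r_{k+1}$. If they changed sign fewer than $N$ times, some $\phi\in\mathcal G_N$ would satisfy $\phi p_k>0$ at all these eigenvalues, contradicting (3.1). So $p_k$ alternates in sign on $N+1$ of them. This gives the $N$ zeros and continues the induction. Finally, Theorem A.1 forces $N$ sign changes in $(1,-\theta_1^k,\dots,-\theta^k_N)$. ∎

Thus every second window moves *up* its gradient, at every iteration. We next describe $p_k$ beyond its largest zero. Put $q_k(\lambda)=\lambda(1-p_k(\lambda))$.

**Proposition 3.2.** *There is $C_0\ge1$, depending only on $\lambda_1$ and the partition, such that $p=p_k$, $q=q_k$ and $\Lambda=\Lambda_k$ satisfy*

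$$0\le p\le1-g_1(\lambda)/g_1(\Lambda)\qquad(\lambda\ge\Lambda),\tag{3.2}$$

$$\Lambda\le q\le C_0\Lambda,\qquad \Lambda p\le\lambda^2p'\le C_0\Lambda\qquad(\lambda\ge\Lambda),\tag{3.3}$$

$$0\le\lambda^2q'\le C_0\Lambda^2\qquad(\lambda\ge2\Lambda),\tag{3.4}$$

$$\theta_1^k\ge2\Lambda,\qquad|\Theta^k|\le C_0e^{2T\Lambda}.\tag{3.5}$$

*There is also $\tilde p\in1-\mathcal G_N$ with $p\tilde p\le0$ on $(0,\Lambda]$ and $0\le\tilde p\le1$ on $[\Lambda,\infty)$.*

*Proof.* Let $\Lambda=z_1>\dots>z_N$ be the zeros of $p$. Let $p^{(m)}\in1-\mathcal G_m$ vanish at $z_1,\dots,z_m$, with $p^{(0)}=1$. These zeros are simple, there are no others, and $p^{(m)}\to1$ at $+\infty$.

The difference $p^{(m-1)}-p^{(m)}\in\mathcal G_m$ vanishes at $z_1,\dots,z_{m-1}$ and has sign $(-1)^{m-1}$ at $z_m$. It is therefore positive beyond $z_1$. So $0\le p=p^{(N)}\le p^{(1)}\le1$ on $[\Lambda,\infty)$, which is (3.2). Let $\tilde p\in1-\mathcal G_{N-1}$ vanish at $z_2,\dots,z_N$. The same argument shows that it has the stated properties.

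Next, with $\theta_{N+1}=0$,

$$q=\tfrac12\theta_1+\tfrac12\sum_{n=1}^N(\theta_{n+1}-\theta_n)e^{-2t_n\lambda}.$$

The function $\lambda-q=\lambda p$ vanishes at $0,z_N,\dots,z_1$. By Rolle's theorem, $1-q'$ has $N$ zeros in $(0,\Lambda)$, and $q''$ has $N-1$ zeros between them. By Theorem A.1, $q''$ has no others. From the last zero of $1-q'$ onwards, $q'$ thus decreases from $1$ to $0$. Hence $q$ is concave and $0<q'<1$ on $[\Lambda,\infty)$.

The function $s\mapsto q'(\Lambda+s)$ is bounded by 1 on $[0,\infty)$ and belongs to the span of the $e^{-2t_ns}$, $1\le n\le N$. By equivalence of norms on this fixed space, its coefficients are bounded by a constant depending only on the partition. This gives $|\Theta^k|\le Ce^{2T\Lambda}$ and

$$0<q'(\lambda)\le Ce^{-2t_1(\lambda-\Lambda)}\qquad(\lambda\ge\Lambda).$$

Since $q(\Lambda)=\Lambda>\lambda_1$ and $q(\infty)=\theta_1/2$, we obtain (3.4), (3.5) and the bounds on $q$ in (3.3).

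Finally, $\lambda^2p'=q-\lambda q'\le q$. Concavity gives $q-\Lambda\ge(\lambda-\Lambda)q'$, which can be written in the two forms

$$q-\lambda q'\ge\Lambda(1-q'),\qquad(\lambda-\Lambda)(1-q')\ge\lambda p .$$

Together they give $\lambda^2p'\ge\Lambda p$. ∎

## 4. Convergence analysis of Algorithm 1

### 4.1. The final states

**Proposition 4.1.** *For every nondecreasing function $\psi\ge0$,*

$$\sum\psi\,r_{k+1}^2\le\sum_{\lambda>\Lambda_k}\psi\,p_kr_k^2.\tag{4.1}$$

*In particular,*

$$\delta_k\ge\sum\min(1,\Lambda_k/\lambda)\,r_k^2.\tag{4.2}$$

*Proof.* Since $p_k-\tilde p\in\mathcal G_N$, (3.1) gives

$$E_{k+1}=\sum p_k\tilde p\,r_k^2\le\sum_{\lambda>\Lambda_k}p_kr_k^2 .$$

Insert this in

$$\sum\psi r_{k+1}^2\le\psi(\Lambda_k)E_{k+1}+\sum_{\lambda>\Lambda_k}\big(\psi-\psi(\Lambda_k)\big)p_k^2r_k^2,$$

and use $p_k^2\le p_k$ beyond $\Lambda_k$. This proves (4.1). For (4.2), take $\psi=1$ and use $q_k\ge\Lambda_k$. ∎

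**Theorem 4.2.** *Let $\gamma=\lambda_N/(1-e^{-2t_1\lambda_N})$, so that $\gamma\ge\max\{\lambda_N,1/(2t_1)\}$. For every nondecreasing $\psi\ge0$,*

$$\sum\psi\,r_k^2\le\sum\psi\,(1+\gamma/\lambda)^{-k}r_0^2.\tag{4.3}$$

*Hence $r_k\to0$ in $L^2(\Omega)$ for every target. If the target is reachable, then $r_k\to0$ in $H^1_0(\Omega)$ and*

$$J(v^k)\le\frac{\|A^{1/2}r_0\|^2}{2\gamma k}.$$

*For $N$ equal windows this is at most $T\|A^{1/2}r_0\|^2/(Nk)$.*

*Proof.* The function $F=1/g_1=2\lambda/(1-e^{-2t_1\lambda})$ increases, $F-2\lambda$ decreases, and $F(\lambda_N)=2\gamma$. For $\lambda>\Lambda_k>\lambda_N$, (3.2) therefore gives

$$p_k\le1-\frac{2\gamma}{2\gamma+2\lambda}=(1+\gamma/\lambda)^{-1}.$$

The right side increases with $\lambda$, so (4.1) can be iterated to give (4.3). The other claims follow by dominated convergence with $\psi=1$ and $\psi=\lambda$, and from $(1+\gamma/\lambda)^k\ge k\gamma/\lambda$. ∎

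**Remark 4.1.** Suppose the target is reachable, and let $v^\dagger$ be the exact control nearest to $v^0$. The component of $v^k-v^\dagger$ orthogonal to $\ker L$ has norm comparable to $\|A^{1/2}r_k\|$, so it tends to zero. For $N=1$ there is no other component, and we recover the classical result $v^k\to v^\dagger$.

### 4.2. The step-lengths

In this subsection, infinitely many eigenvalues are active in $r_0$, and hence in every $r_k$. Put

$$P_k=p_kp_{k+1},\qquad M_k=\max(\Lambda_k,\Lambda_{k+1}).$$

By (3.3), $P_k$ increases from 0 to 1 on $[M_k,\infty)$, and on this interval

$$M_k/\lambda\le1-P_k\le2C_0M_k/\lambda,\qquad\lambda^2P_k'\ge M_kP_k.\tag{4.4}$$

We first show that the iteration must slow down. We then show that one sufficiently slow step bounds $\Lambda_k$ forever.

**Proposition 4.3.** *We have $R_k\to1$ and $\sup_k\delta_{k+1}/\delta_k=1$.*

*Proof.* Suppose that $R_k\uparrow R<1$. Constants in this proof may depend on $R_0>0$ and $R$. Consider the probability weights $\mu_k=r_k^2/E_k$. By (2.3),

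$$\omega_k:=\sum(P_k-R_k)^2\mu_k=R_k(R_{k+1}-R_k)$$

is summable, and $\|\mu_{k+2}-\mu_k\|_{\ell^1}\to0$.

Define $f_k>M_k$ by $P_k(f_k)=R_k$. By (4.4), $cf_k\le M_k\le(1-R_k)f_k$. For $\lambda>M_k$, the last inequality in (4.4) gives

$$|\log(P_k/R_k)|\ge M_k|1/\lambda-1/f_k| .$$

The right side is at most 1, so $|P_k-R_k|\ge c|1-f_k/\lambda|$. This proves the first of the estimates

$$\sum_{\lambda>M_k}(1-f_k/\lambda)^2\mu_k\le C\omega_k,\qquad\mu_k(\lambda>M_k)\ge E_{k+2}/E_k\ge R_0^2.\tag{4.5}$$

The second follows from (4.1) with $\psi=1$, applied at the index $j\in\{k,k+1\}$ for which $\Lambda_j=M_k$.

For each small $\eta>0$, the mass of $\mu_k$ beyond $(1+\eta)f_k$ thus tends to zero, while its mass on $|\lambda/f_k-1|\le\eta$ is eventually bounded below. The same holds for $\mu_{k+2}$, both with $f_k$ and with $f_{k+2}$. Therefore $f_{k+2}/f_k\to1$.

Fix a large even $k$, and suppose there is a first even $l>k$ with $|f_l/f_k-1|>R/10$. For even $j\in[k,l]$ we then have $|f_j/f_k-1|\le R/5$. So $K=(1-R/2)f_k$ satisfies

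$$M_j<K\le(1-R/4)f_j,$$

and (4.5) gives $\mu_j(\lambda>K)\ge R_0^2/2$.

Let $m_j$ be the mean of $f_k/\lambda$ for $\mu_j$ conditioned on $\lambda>K$. By (4.5), $|m_j-f_k/f_j|\le C\sqrt{\omega_j}$. For this conditional measure, $f_k/\lambda$ and $P_j^2$ have variances $O(\omega_j)$, and the mean of $P_j^2$ is bounded below. Passing from $j$ to $j+2$ reweights the measure by $P_j^2$, so

$$|m_{j+2}-m_j|=\frac{|\operatorname{Cov}(f_k/\lambda,P_j^2)|}{\mathbb E P_j^2}\le C\omega_j .$$

Thus $|f_k/f_l-1|\le C\big(\sqrt{\omega_k}+\sqrt{\omega_l}+\sum_{j\ge k}\omega_j\big)$, which is impossible for large $k$.

Hence $(f_{2j})$ is bounded, and $M=\sup_j\Lambda_j$ is finite. For each active $\lambda>C_0M$, (3.3) gives $E_k\ge(1-C_0M/\lambda)^{2k}r_0(\lambda)^2$. Therefore $R\ge(1-C_0M/\lambda)^2$. Letting $\lambda\to\infty$ contradicts $R<1$.

Finally, $E_k=\sum_{j\ge k}\delta_j$ by Theorem 4.2, so $R_k\le\sup_j\delta_{j+1}/\delta_j\le1$. ∎

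Given a threshold $K$, let $\underline r_k$ be the restriction of $r_k$ to the finitely many eigenvalues $\lambda\le K$. Set

$$\ell_k=\|\underline r_k\|^2,\qquad h_k=\sum_{\lambda>K}\frac{r_k^2}{\lambda},\qquad s_k=\sum_{\lambda>K}\frac{r_kr_{k+1}}\lambda,\qquad\tau_k=\frac{s_{k+1}}{s_k}.$$

**Proposition 4.4.** *There are $K$ and $k_0$ such that, for all $k\ge k_0$,*

$$\Lambda_k<K,\qquad\tfrac12\le p_k\le1\ \text{ on }(K,\infty),\qquad\delta_k\asymp h_k\asymp s_k,\qquad\ell_k\le Cs_k .$$

*Moreover, the numbers $W_k=s_k^{-1}\sum(r_{k+2}-\tau_kr_k)^2/\lambda$, $k\ge k_0$, are summable.*

*Proof.* By Proposition 4.3, we can choose $k_0$ so that $\varepsilon=1-\delta_{k_0+1}/\delta_{k_0}$ is as small as we wish in terms of $C_0$. The relations (3.3), (3.4), (4.2) and (4.4) are unchanged when $\lambda$, $\Lambda_k$ and $q_k$ are divided by a common factor. We may therefore assume $M_{k_0}=1$. In Steps 1–4, all constants depend only on $C_0$.

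Put $B=9C_0$ and $K=8C_0B$. We prove by induction that, for $k\ge k_0$,

$$\delta_k\le Bh_k,\qquad\ell_k\le16C_0Kh_k.\tag{4.6}$$

We will use

$$\delta_j\ge\min(K,\Lambda_j)h_j,\qquad\big|\sqrt{\ell_{j+1}}-\sqrt{\ell_j}\big|\le\sqrt{\delta_j},\tag{4.7}$$

which follow from (4.2) and (2.3).

*Step 1: consequences of (4.6) at the index $k$.* By (4.7), $\Lambda_k\le B$. Hence $p_k\ge\frac12$ beyond $K$, and $h_{k+1}\ge h_k/4$. Then $\delta_{k+1}\le4Bh_{k+1}$, so $\Lambda_{k+1}\le4B$. For $j=k,k+1$ we thus have $q_j\le K/2$ and $\frac12\le p_j\le1$ beyond $K$, and $h_j/2\le s_j\le h_j$. Also $\ell_k,\ell_{k+1},\ell_{k+2}=O(s_k)$.

Let $\mathbb E_j$ be the mean for the probability weights $r_jr_{j+1}/(\lambda s_j)$ on $\lambda>K$. Then

$$\tau_k=\mathbb E_kP_k\in[\tfrac14,1],\qquad\mathbb E_{k+1}f=\mathbb E_k(P_kf)/\tau_k .$$

Define

$$u_j=\mathbb E_j(1/\lambda),\quad a_j=\mathbb E_jq_j,\quad a'=\mathbb E_kq_{k+1},\quad b=1-u_ka_k,\quad b'=1-u_ka' .$$

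Note that $b,b'\in[\frac12,1]$.

Regard $p_k,p_{k+1},q_k,q_{k+1},P_k$ as functions of $1/\lambda\in(0,1/K)$. By (3.3) and (3.4), their Lipschitz constants are $O(M_k)$. By (4.4), $P_k$ has derivative at most $-M_k/4$. Hence

$$d_k:=u_k-u_{k+1}=-\operatorname{Cov}_k(1/\lambda,P_k)/\tau_k\ge\tfrac14M_k\operatorname{Var}_k(1/\lambda).$$

The covariance of any of these five functions with any of them, or with $1/\lambda$, is therefore $O(d_k)$. Since $p_j=1-q_j/\lambda$, it follows that

$$\tau_k=bb'+O(d_k),\qquad a_{k+1}=a'+O(d_k),\qquad\operatorname{Var}_kP_k=O(d_k).\tag{4.8}$$

*Step 2: an almost decreasing quantity.* We replace all frequencies beyond $K$ by a single coordinate, in a way that preserves (2.2). Since

$$\sum_{\lambda>K}(r_{k+1}^2-r_kr_{k+2})=s_k(a'-a_k),$$

identity (2.2) gives $\langle\underline r_k,\underline r_{k+2}\rangle=\ell_{k+1}+s_k(a'-a_k)$. With $\nu=(u_k/s_k)^{1/2}$, the vectors

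$$X_0=(b^{-1/2},\nu\underline r_k),\qquad X_1=(b^{1/2},\nu\underline r_{k+1}),\qquad X_2=(b^{1/2}b',\nu\underline r_{k+2})$$

therefore satisfy $\langle X_0,X_2\rangle=|X_1|^2$. For $\rho=|X_1|^2/|X_0|^2$ and $\rho'=|X_2|^2/|X_1|^2$, we get

$$|X_2-\rho X_0|^2=|X_1|^2(\rho'-\rho).\tag{4.9}$$

Introduce

$$\Psi(u,a,\xi,\zeta)=\frac{a(2-ua)+(1-ua)(\xi-\zeta)}{1+u(1-ua)\xi},\qquad\Psi_j=\Psi\Big(u_j,a_j,\frac{\ell_j}{s_j},\frac{\ell_{j+1}}{s_j}\Big).$$

Direct substitution gives

$$\frac{1-\rho}{u_k}=\Psi_k,\qquad\frac{1-\rho'}{u_k}=\Psi\Big(u_k,a',\frac{\ell_{k+1}}{bb's_k},\frac{\ell_{k+2}}{bb's_k}\Big).$$

All arguments lie in a fixed box $[0,1/K]\times[0,K/2]\times[0,C]^2$, on which $\Psi$ is Lipschitz. By (4.8), the second expression equals $\Psi_{k+1}+O(d_k)$. Since $|X_1|=O(1)$ and $u_k\le1$, (4.9) yields

$$c\Big[(bb'-\rho)^2+\frac{\|\underline r_{k+2}-\rho\,\underline r_k\|^2}{s_k}\Big]\le\Psi_k-\Psi_{k+1}+Cd_k .$$

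Using $\tau_k=bb'+O(d_k)$ and $\ell_k=O(s_k)$, and changing the constants, we obtain

$$c\,\frac{\|\underline r_{k+2}-\tau_k\underline r_k\|^2}{s_k}\le\Psi_k-\Psi_{k+1}+Cd_k.\tag{4.10}$$

For $j=k,k+1$ we also have

$$\frac{\delta_j}{s_j}=\frac{\ell_j-\ell_{j+1}}{s_j}+\mathbb E_j\big[q_j(1+1/p_j)\big]=\frac{\ell_j-\ell_{j+1}}{s_j}+2a_j+O(u_j)=\Psi_j+O(u_j).\tag{4.11}$$

*Step 3: the initial index.* Let $k=k_0$. One of $\Lambda_k,\Lambda_{k+1}$ equals 1. At that index $j$, (4.2) gives $\ell_j\le K\delta_k$. Hence $\ell_k\le4K\delta_k$ by (4.7). By (2.3), $\|r_k-r_{k+2}\|^2=\varepsilon\delta_k$. Splitting the next scalar product at $K$ and using (4.4),

$$\delta_k=\langle r_k,r_k-r_{k+2}\rangle\le2\sqrt{K\varepsilon}\,\delta_k+2C_0h_k .$$

For $\varepsilon\le1/(16K)$ we get $\delta_k\le4C_0h_k$, and (4.6) follows. By (4.4) again, $\sum_{\lambda>K}r_k^2/\lambda^2\le\varepsilon\delta_k$. Consequently

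$$\delta_{k_0}/s_{k_0}\le8C_0,\qquad u_{k_0}\le8C_0\varepsilon .$$

*Step 4: the induction.* Assume (4.6) from $k_0$ to $k$. Then $u_j$ is nonincreasing up to the index $k+1$, and $\sum_{j=k_0}^kd_j\le u_{k_0}$. Summing (4.10) and using (4.11),

$$\delta_{k+1}/h_{k+1}\le\delta_{k+1}/s_{k+1}\le8C_0+O(\varepsilon)\le B$$

for small $\varepsilon$.

Next, (4.2) gives $\delta_k\ge\Lambda_k\ell_k/K$, and $1-p_k^2\le2C_0\Lambda_k/\lambda$ beyond $K$. Hence

$$\begin{aligned}\ell_{k+1}&=\ell_k-\delta_k+\sum_{\lambda>K}(1-p_k^2)r_k^2\\&\le\Big(1-\frac{\Lambda_k}K\Big)\ell_k+2C_0\Lambda_kh_k\le16C_0K\Big(1-\frac{\Lambda_k}{2K}\Big)h_k .\end{aligned}$$

On the other hand, $h_{k+1}\ge(1-4C_0\Lambda_ku_k)h_k$, and $4C_0u_k\le1/(2K)$ for small $\varepsilon$. This proves (4.6) at $k+1$.

*Step 5: conclusion.* The bounds in the statement follow from (4.6), (4.7), Step 1 and the lower bound on $\Lambda_k$ in Proposition 3.1. Since $\Psi_k$ is bounded and $\sum_kd_k<\infty$, (4.10) shows that the part of $W_k$ with $\lambda\le K$ is summable. The remaining part is at most $2\operatorname{Var}_kP_k=O(d_k)$. ∎

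We return to the original units. From now on, constants may depend on the data and the partition, but not on $k$ or $\lambda$. The sequence $(\Lambda_k)$ is bounded, and by (3.5) so is $(\Theta^k)$. By (3.3), there is $K'\ge K$ such that

$$e^{-Ck/\lambda}r_0(\lambda)\le r_k(\lambda)\le e^{-ck/\lambda}r_0(\lambda)\qquad(\lambda\ge K',\ k\ge0).\tag{4.12}$$

Thus $s_k$ decays more slowly than every geometric sequence. In contrast, $r_k(\lambda)$ decays geometrically for each fixed $\lambda>K$. The weights defining $\mathbb E_k$ therefore escape to infinity, and in particular $\tau_k\to1$.

As $\lambda\to\infty$, we have $\lambda g_1\to\frac12$ and $\lambda g_n\to0$ for $n\ge2$. Suppose that $\Theta^k$ and $\underline r_k/\sqrt{s_k}$ converge along a subsequence. Call $p$ the limit of $p_k$ and $w$ the limit of $\underline r_k/\sqrt{s_k}$. Dividing (3.1) by $s_k$ and passing to the limit gives

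$$\sum_{\lambda\le K}g_1\,p\,w^2=-\tfrac12,\qquad\sum_{\lambda\le K}g_n\,p\,w^2=0\quad(2\le n\le N).\tag{4.13}$$

**Theorem 4.5.** *If infinitely many eigenvalues are active, then the condition numbers of the matrices $H_k$ are bounded, and the sequences $(\Theta^{2k})$ and $(\Theta^{2k+1})$ converge.*

*Proof.* Every limit vector $w$ has at least $N$ nonzero coordinates. Otherwise, by Section 3.2, some $\sum_nc_ng_n$ with $c_1\ne0$ would vanish on its support, contradicting (4.13). Hence $\sum\phi^2w^2>0$ for every nonzero $\phi\in\mathcal G_N$. By compactness, $H_k\ge cs_kI$ for large $k$. Also $H_k\le Cs_kI$, by (4.2) and $g_n\le1/(2\lambda)$. This proves the first claim.

For the second we use the analogue of an identity for restarted Krylov methods; see [5, Lemma 2.1] and [15]. Expanding the square and applying (3.1) at the indices $k$, $k+1$ and $k+2$,

$$\sum g_np_k(r_{k+2}-\tau_kr_k)^2=\sum g_n(p_k-p_{k+2})r_{k+2}^2=\big(H_{k+2}(\Theta^{k+2}-\Theta^k)\big)_n .$$

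The left side is $O(s_kW_k)$, and $s_{k+2}\asymp s_k$. Therefore $|\Theta^{k+2}-\Theta^k|\le CW_k$ for large $k$, which is summable. ∎

### 4.3. The controls

For $m\in\mathbb Z$ and $k\ge1$, define

$$\beta_m=\Big(\sum_{2^m\le\lambda<2^{m+1}}\lambda\,r_0(\lambda)^2\Big)^{1/2},\qquad\mathcal N(k)=\sum_{2^m\le k}\beta_m+k\Big(\sum_{2^m>k}4^{-m}\beta_m^2\Big)^{1/2}.$$

The condition $\sum_m\beta_m^2<\infty$ means $r_0\in H^1_0(\Omega)$. The stronger condition $\sum_m\beta_m<\infty$ defines the Besov space $B^1_{2,1}$ associated with $A$. If $v^0=0$, both are conditions on $y^{target}$ alone, because $e^{-TA}y_0$ satisfies them.

**Theorem 4.6.** *For every partition with $N\ge2$ windows and all data $y_0$, $y^{target}$, $v^0$, there are $c,C>0$ such that*

$$c\,\mathcal N(k)-C\le\|v^k\|\le C\,\mathcal N(k)+C\qquad(k\ge1).\tag{4.14}$$

*If $r_0\in B^1_{2,1}$, then $v^k$ converges to a control that reaches the target. If $r_0\notin B^1_{2,1}$, then $\|v^k\|\to\infty$.*

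*Proof.* Suppose first that finitely many eigenvalues are active. Then $\Theta^k$ is bounded by Proposition 3.1 and (3.5), and $r_k$ decays geometrically by (4.3). So $v^k$ converges, $\mathcal N$ is bounded, and the theorem holds. Assume now that infinitely many eigenvalues are active.

*Step 1: upper bound.* Since $\Theta^j$ is bounded, (4.2) gives

$$\|v^{j+1}-v^j\|^2\le C\|L^*r_j\|^2\le C\sum r_j^2/\lambda\le C\delta_j.\tag{4.15}$$

*Step 2: lower bound.* Let $p_e$ and $p_o$ be the limits of $p_{2j}$ and $p_{2j+1}$. Let $S$ be the finite set of eigenvalues $\lambda\le K$ at which both are positive.

Let $w$ be any limit point of $\underline r_{2j}/\sqrt{s_{2j}}$. Since $W_k\to0$ and $\tau_k\to1$, we have $p_ep_o=1$ on the support of $w$. The first equation in (4.13) shows that $p_e<0$ somewhere on this support. Since $N\ge2$, we also have

$$\sum_{\lambda\le K}g_2\,p_ew^2=0,\qquad g_2>0 .$$

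So $p_e>0$ somewhere on the support, and $w$ has a nonzero coordinate in $S$. By compactness,

$$\sum_{\lambda\in S}|r_{2j}(\lambda)|\ge c\sqrt{\delta_{2j}}\qquad\text{for large }j.$$

For $\lambda\in S$ we have $p_j(\lambda)>0$ for large $j$, so the sign of $r_j(\lambda)$ is eventually constant. On the window $I_1$,

$$v^k(t)-v^0(t)=-e^{-(T-t)A}\sum_{j<k}\theta_1^jr_j,\qquad\theta_1^j\ge2\lambda_1 .$$

Apart from finitely many terms, there is thus no cancellation on $S$. Since $\delta_j$ is nonincreasing,

$$\|v^k-v^0\|\ge\Big(\sum_{\lambda\in S}g_1(\lambda)\Big|\sum_{j<k}\theta_1^jr_j(\lambda)\Big|^2\Big)^{1/2}\ge c\sum_{j<k}\sqrt{\delta_j}-C.\tag{4.16}$$

*Step 3: the size of $\sum_{j<k}\sqrt{\delta_j}$.* Fix $m_0$ with $2^{m_0}>K'$. The weights escape to infinity, so for large $j$ we have $\delta_j\asymp\sum_{\lambda\ge2^{m_0}}r_j^2/\lambda$. By (4.12),

$$c\sum_{m\ge m_0}4^{-m}\beta_m^2e^{-Cj2^{-m}}\le\delta_j\le C\sum_{m\ge m_0}4^{-m}\beta_m^2e^{-cj2^{-m}}.$$

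The upper estimate gives

$$\sqrt{\delta_j}\le C\sum_{2^{m_0}\le2^m\le k}2^{-m}\beta_me^{-cj2^{-m}}+C\Big(\sum_{2^m>k}4^{-m}\beta_m^2\Big)^{1/2}.$$

Summing over $j<k$ yields $\sum_{j<k}\sqrt{\delta_j}\le C\mathcal N(k)+C$.

By the lower estimate, the indices $j\in[2^{m-1},2^m)$ contribute at least $c\beta_m$ when $m$ is large. It also gives $\delta_j\ge c\sum_{2^m>k}4^{-m}\beta_m^2$ for all large $j<k$. Averaging the two resulting bounds yields $\sum_{j<k}\sqrt{\delta_j}\ge c\,\mathcal N(k)-C$.

Together with (4.15) and (4.16), this proves (4.14). If $\sum_m\beta_m<\infty$, then $\mathcal N$ is bounded, so $\sum_j\|v^{j+1}-v^j\|<\infty$. The limit reaches the target by Theorem 4.2. If $\sum_m\beta_m=\infty$, then $\mathcal N(k)\to\infty$. ∎

**Remark 4.2.** The Banach space $B^1_{2,1}$ embeds continuously and properly in $H^1_0(\Omega)$, so it is meagre there by the open mapping theorem. Hence, for $N\ge2$ and $v^0=0$, the controls diverge on a residual set of reachable targets, and this set is the same for all partitions. For a reachable target, (4.14) gives $\|v^k\|=o(\sqrt{\log k})$. By Remark 4.1, only the component in $\ker L$ diverges, so the cost functional does not detect the growth.

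**Remark 4.3.** Let $N\ge2$ and $r_0\in B^1_{2,1}$, with infinitely many active eigenvalues. Then the limit $v^\infty$ is never $v^\dagger$. Indeed, for a large active $\lambda$, Proposition 3.1 and (4.12) show that the $\lambda$-component of $v^\infty-v^0$ has sign $(-1)^n$ on $I_n$. The same component of $v^\dagger-v^0$ is a multiple of $e^{-(T-t)\lambda}$, and so has one sign.

## 5. Test problems

We take $\Omega=(0,1)^2$, $y_0=0$, $v^0=0$ and equal windows. The statements below are consequences of Section 4, not numerical observations.

### 5.1. First test problem: the pyramid

One of the targets in [14] is

$$y^{target}=\min(x_1,x_2,1-x_1,1-x_2)=\frac4{\pi^2}\sum_{j\text{ odd}}\frac{\sin(j\pi x_1)\sin(j\pi x_2)}{j^2}.$$

For $k\ge2$ we have $(1+\gamma/\lambda)^{-k}\le\min\{1,(2\lambda/(k\gamma))^2\}$. Hence (4.3) gives $J(v^k)\le C(Nk)^{-3/2}$, with $C$ depending only on $\sigma$ and $T$. Here $\beta_m=O(2^{-m/4})$, so the controls converge for every $N$. The limit has least energy only when $N=1$.

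### 5.2. Second test problem: a reachable target with divergent controls

For $\frac12<a<1$, let

$$y^{target}=\sum_{j\ge1}\frac{\sin(2^j\pi x_1)\sin(2^j\pi x_2)}{2^j\,j^{a}} .$$

The $j$-th nonzero block has size comparable to $j^{-a}$, so the target is reachable. With one window, the controls converge to the control of least energy. With any $N\ge2$, Theorem 4.6 gives

$$\|v^k\|\asymp(\log k)^{1-a}\qquad(k\to\infty).$$

The exponent $\frac12$ in Remark 4.2 therefore cannot be lowered.

### 5.3. Third test problem: vanishing Tikhonov parameter

Keep the second target and $N\ge2$, and add $\frac\alpha2\|v\|^2$ to $J$. Let $v_\alpha^k$ be the iterates of [14] and $v_\alpha^\star$ the minimizer. The matrices $H_k$ are invertible at $\alpha=0$, so by induction $v^k_\alpha\to v^k$ as $\alpha\to0$, for each fixed $k$. Consequently

$$\lim_{\alpha\to0}\ \sup_k\|v_\alpha^k\|=\infty,\qquad\text{although}\qquad\|v_\alpha^\star\|\le\|v^\dagger\|\ \text{ for all }\alpha>0 .$$

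The regularized iteration thus overshoots the norm of its own limit by an unbounded factor.

## 6. Conclusion

For unregularized heat control on the whole domain, one optimal step-length per window accelerates the final states, with a gain at least linear in the number of equal windows in our bound. It also reduces the set of residuals for which the controls converge from $H^1_0$ to exactly $B^1_{2,1}$. This happens with two windows already, and it occurs while the small matrices $H_k$ keep bounded condition numbers.

The proofs apply to any positive definite self-adjoint $A$ with compact resolvent. They rely on the operators $G_n$ being functions of $A$. This fails for control from a proper subdomain or from the boundary, and we make no claim about those cases.

## Appendix A. The rule of signs

We recall Laguerre's extension of Descartes' rule [12, Part V] in the form used above.

**Theorem A.1.** *Suppose that $(c_0,\dots,c_m)\ne0$ has $j$ sign changes, zero entries being ignored. Then each of the functions*

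$$c_0+\sum_{n=1}^mc_ng_n(\lambda),\qquad\sum_{n=0}^mc_ne^{-2t_n\lambda}$$

*has at most $j$ real zeros, counted with multiplicity.*

*Proof.* Each function has the form $f=\int e^{-2\lambda t}d\mu(t)$ for a signed measure $\mu$ on $[0,T]$. There are points $\xi_1,\dots,\xi_j$, one at each sign change, such that $\prod_i(t-\xi_i)\,d\mu$ is nonzero and has one sign. We have

$$(e^{2\xi\lambda}f)'=-2e^{2\xi\lambda}\int(t-\xi)e^{-2\lambda t}d\mu(t).$$

By Rolle's theorem, multiplying $\mu$ by $t-\xi$ therefore lowers the number of zeros by at most one. After $j$ such multiplications the transform has no zeros. ∎

## References

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959).
2. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
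3. R. Bridson and C. Greif, A multipreconditioned conjugate gradient algorithm, *SIAM J. Matrix Anal. Appl.* 27 (2006).
4. P.-H. Cocquet and L.-D. Lu, From PDEs constrained optimization to controllability problems via time domain decomposition, arXiv:2605.22312.
5. M. J. Colbrook, G. Stepaniants and A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659.
6. H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
7. G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, *Numer. Math.* 11 (1968).
8. T. Gu, X. Liu, Z. Mo and X. Chi, Multiple search direction conjugate gradient method I, *Int. J. Comput. Math.* 81 (2004).
9. W. J. Kammerer and M. Z. Nashed, Steepest descent for singular linear operators with nonclosed range, *Applicable Anal.* 1 (1971).
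10. Y. Maday, M.-K. Riahi and J. Salomon, Parareal in time intermediate targets methods for optimal control problem, arXiv:1203.2360.
11. S. F. McCormick and G. H. Rodrigue, A uniform approach to gradient methods for linear operator equations, *J. Math. Anal. Appl.* 49 (1975).
12. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
13. S. Rabanser, L. Neumann and M. Haltmeier, Analysis of the block coordinate descent method for linear ill-posed problems, arXiv:1902.04794.
14. M. K. Riahi, A new approach to improve ill-conditioned parabolic optimal control problem via time domain decomposition, arXiv:1403.7254.
15. P. F. Zhuk, The asymptotic behaviour of the $s$-step method of steepest descent for minimizing a quadratic functional in Hilbert space, *Comput. Math. Math. Phys.* 35 (1995).
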